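# Memory versus Sensing Range in State-Only Contingency MPC: Restart Bounds for Car-Like Agents in a Half-Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized contingency MPC avoids collisions from state measurements alone, but each agent stores half-spaces computed before its safe set began to overlap those of its neighbors. This paper asks how much of that information can be erased at an arbitrary instant, and whether a larger sensing range $R$ compensates for the loss. The lower bounds concern exactly sampled kinematic bicycles in a half-plane, in the worst case over fleet sizes and closed-loop runs with freely chosen costs. If nothing is retained, no controller with a fixed finite range can keep overlaps and wall violations within 0.1 m. If overlaps up to $\varepsilon$ are tolerated, then for each fixed $R$, $\Theta(\log(1/\varepsilon))$ private bits per agent are necessary and sufficient as $\varepsilon\to0$, with constants independent of $R$. If the bits are visible to neighbors and may be assigned centrally, the number is $\Theta(1+\log(1/\varepsilon)/R)$, uniformly for $R\ge6.5$ m and $\varepsilon\le0.1$ m. The upper bounds hold for identical agents with arbitrary nonlinear dynamics.

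## I. Introduction

Agents with inertia must hold compatible emergency maneuvers before an emergency occurs. Without communication, this compatibility has to come from common rules, from current observations, or from remembered observations. Whether the last source can be dispensed with matters whenever a controller is rebooted or replaced while the fleet is moving.

Velocity-based methods use current observations only [1], [2], while predictive planners can obtain lasting guarantees by exchanging plans [3]. Schildbach [4] obtains such guarantees for double integrators without communication, by making the fallback a fixed function of the current state. Studt and Schildbach [5], [6] treat nonlinear agents and let each agent choose its fallback freely inside a local safe set. The construction of [6], which also underlies the safety filter [7], is memory-free in the sense that no neighbor's safe set is reconstructed from its history. Each agent does, however, store pairwise separators. It is natural to ask whether these are only a convenience, which a better controller or a better sensor could remove.

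Johnson [8] relates the dynamics of agents to their need for coordination. Memory lower bounds are known for shields [9] and for partially observed decision processes [10], and private and visible memory are distinguished in the theory of mobile robots [11]. These works do not quantify the exchange between memory and sensing range in collision avoidance.

This paper determines that exchange for the scheme of [6]. Two ideas are borrowed from distributed computing. The lower bounds use locally indistinguishable configurations, as in [12]. Here the difficulty is that the configurations must be produced by the MPC itself and must constrain every subsequent controller. The upper bound for visible memory encodes a solution on a sparse boundary and spreads the code over nearby agents, following Balliu et al. [13]. A similar inverse scaling with range is known for distributed proofs [14].

The contributions are listed below. C1–C3 concern the vehicle of [6], sampled exactly and confined to a half-plane.

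- **C1** Two runs show that no finite range, even with a finite window of past observations, replaces the stored information.
- **C2** At every fixed range, $\Theta(\log(1/\varepsilon))$ private bits are needed and suffice as $\varepsilon\to0$. Exact safety is impossible with finitely many bits.
- **C3** For visible, centrally assigned bits, the corresponding number is $\Theta(1+\log(1/\varepsilon)/R)$.
- **C4** The restart schemes behind the upper bounds apply to general nonlinear agents.

## II. Preliminaries and Problem Statement

### A. Notation and Agent Model

Logarithms have base 2, quantities are in SI units, and $\mathbb B(p,r)$ is the closed Euclidean ball. There are $M$ identical agents with dynamics $x_i(t+1)=f(x_i(t),u_i(t))$, positions $p_i\in\mathbb R^{n_p}$ and bodies $\mathbb B(p_i,r)$. A trajectory is *admissible* if $x_i\in\mathcal X$ and $u_i\in\mathcal U$. As in [6], constraints and collisions are evaluated at the sampling instants. A map $\Gamma$ assigns to each agent its *generated set* $\mathcal G_i(t)=\Gamma(x_i(t))$.

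### B. Standing Assumptions

**Assumption 1 (Exact information).** Dynamics and measurements are exact. The agents share a coordinate frame and know $f,\mathcal X,\mathcal U,r,\Gamma$.

**Assumption 2 (Generated sets).** Each $\Gamma(x)$ is a compact convex subset of $\mathbb B(p,R_{\max})$. The MPC senses all agents within distance $2R_{\max}$, and the sets $\mathcal G_i(0)$ are pairwise disjoint.

### C. Contingency MPC with Stored Separators

The scheme of [6] operates as follows. While two sensed agents have disjoint generated sets, they store the opposite open half-spaces of a hyperplane midway between these sets. During an overlap they keep the last such half-spaces. If the sets already overlap at first detection, each agent stores its previous generated set instead. The *active set* $\mathcal S_i(t)$ is the intersection of $\mathcal G_i(t)$ with the restrictions stored for the overlapping neighbors.

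Each agent selects an admissible *contingency plan* $x^c_0=x_i(t),x^c_1,\dots,x^c_{N_c}$ that ends in an admissible equilibrium and satisfies

$$\mathbb B(p^c_k,r)\subseteq\mathcal S_i(t),\qquad 0\le k\le N_c,\tag{1}$$

$$\mathbb B(p^c_\ell,r)\subseteq\Gamma(x^c_k),\qquad 0\le k\le\ell\le N_c.\tag{2}$$

Its first input is shared with an admissible nominal plan and is applied. The objective consists of nominal costs and an offset cost $V^c$ of the equilibrium. A Lyapunov constraint requires the sum of $V^c$ and the contingency stage costs $\ell^c\ge0$ to decrease by at least the stage cost just incurred.

A *run* is a closed-loop execution in which all agents use feasible solutions of this problem, for some choice of costs. The only result needed from earlier work is that the sets $\mathcal S_i(t)\subseteq\mathcal G_i(t)$ of a run are pairwise disjoint [6, Lemma 1], [7, Lemma 6]. Hence the contingency plans at any one time, held at their equilibria, keep all distances above $2r$.

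### D. Restart Problem

**Definition 1 (Restart scheme).** At a time $t_0$ of a run, all stored data are erased except for one word $w_i\in\{0,1\}^b$ per agent. The words may depend on the entire run up to $t_0$, including the plans at $t_0$. Afterwards, agent $i$ computes its inputs from $w_i$, from $i,M,t_0$, from its own reference and cost functions, and from its observations since $t_0$. An observation consists of the indices and states of all agents within distance $R$. The words are *private* if they cannot be observed, and *visible* if they are observed together with the states.

Computation, and memory used after $t_0$, are unrestricted.

**Definition 2 (Safety).** A continuation from $t_0$ is *$\varepsilon$-safe* if it is admissible and $\|p_i(t)-p_j(t)\|\ge2r-\varepsilon$ for all $i\ne j$ and $t\ge t_0$. The least $b$ for which some scheme achieves this for every $M$, every run and every $t_0$ is denoted by $b_{\rm priv}(R,\varepsilon)$ or $b_{\rm vis}(R,\varepsilon)$, respectively.

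The tolerance can also be read as a design margin, with $r$ exceeding the physical radius by $\varepsilon/2$.

## III. Restart Construction

### A. Signatures

A *stopping plan* from a state with position $p$ is an admissible $N_c$-step trajectory that ends in an admissible equilibrium, stays there, and keeps the body inside $\mathbb B(p,R_{\max})$. Every contingency plan is a stopping plan.

Consider a cubic grid of mesh $\varepsilon/(2\sqrt{n_p})$ centered at $p$. The *signature* of a stopping plan is the list of grid cubes occupied by its positions at steps $1,\dots,N_c$. It can be written with

$$B_\varepsilon:=\left\lceil n_pN_c\log\left(2+4\sqrt{n_p}\,R_{\max}/\varepsilon\right)\right\rceil\tag{3}$$

bits. For each state and each signature that occurs from it, fix one stopping plan with that signature as its *representative*. A plan and its representative are within $\varepsilon/2$ of each other at all times. Since the representative is itself a stopping plan, no continuity of $f$ is required.

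### B. Anchors and Clusters

Two agents are *adjacent* if their distance at $t_0$ is at most $2R_{\max}$. Stopping plans of nonadjacent agents cannot collide. Let

$$\mu:=\left\lfloor \frac{R}{18\sqrt{n_p}\,R_{\max}}\right\rfloor,\qquad L:=2\mu R_{\max},$$

and suppose $\mu\ge1$. For $g\in L\mathbb Z^{n_p}$, call $g+[0,L)^{n_p}$ a *cell* and $g+[-2L,2L)^{n_p}$ a *block*. Each block consists of $Q:=4^{n_p}$ cells, and each cell lies in $Q$ blocks. Block $g$ contains the disjoint shells

$$L+2(j-1)R_{\max}\le\|p-g\|_\infty<L+2jR_{\max},\qquad j=1,\dots,\mu.$$

Select the first shell with the fewest agents and call these agents the *anchors* of the block. A *cluster* is a connected component of the adjacency graph after all anchors of all blocks are removed.

## IV. Closed-loop Guarantees

**Lemma 1 (Locality).** A block with $N_g$ agents has $k_g\le N_g/\mu$ anchors. Every agent can determine from its observation whether it is an anchor. Every other agent can determine its cluster and the anchors adjacent to that cluster. In both cases it observes all blocks containing the anchors concerned.

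*Proof.* The first claim follows by averaging over the shells. Every position has sup-distance less than $L$ from some lattice point $g$. A step between adjacent agents changes $\|p-g\|_\infty$ by at most $2R_{\max}$, so it cannot skip the selected shell. Each cluster therefore lies in one block.

Seen from a member, the cluster is within sup-distance $4L$ and its adjacent agents are within $5L$. All blocks containing any of these agents are within $9L$, and these blocks determine which of the agents are anchors. The blocks containing the observer itself are within $4L$. Since $9\sqrt{n_p}L\le R$, all these blocks are observed. ∎

**Theorem 1 (Sufficient memory).** Under Assumptions 1 and 2, there is a constant $C$, depending only on $n_p$, such that the following hold for all $R,\varepsilon>0$.

(a) $b_{\rm priv}(R,\varepsilon)\le B_\varepsilon$.

(b) $b_{\rm vis}(R,\varepsilon)\le\lceil CB_\varepsilon R_{\max}/R\rceil$.

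(c) With $b=0$, there is an admissible restart in which every collision involves one of at most $CMR_{\max}/R$ agents. If $R\ge2R_{\max}(M-1)$, there is one without collisions.

*Proof.* (a) Each agent retains the signature of its contingency plan and executes the representative. Every distance decreases by at most $\varepsilon$.

If $\mu<2Q^2$, then $R/R_{\max}$ is bounded in terms of $n_p$. For large $C$, (b) then follows from (a), and the first claim of (c) holds with arbitrary stopping plans. For these two claims, assume $\mu\ge2Q^2$.

(b) In each cell, order the agents lexicographically by position and deal them cyclically to the $Q$ blocks containing the cell. A block with $k_g\ge1$ anchors receives at least

$$\frac{N_g}{Q}-Q\ \ge\ \frac{\mu k_g}{Q}-Q\ \ge\ \frac{\mu k_g}{2Q}$$

agents. Words of length $\lceil2QB_\varepsilon/\mu\rceil$ on these agents can hold the signatures of all its anchors, listed lexicographically by position. This length satisfies the asserted bound.

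Each anchor reads its signature and executes the representative. By Lemma 1, all members of a cluster know its states and the representatives of its adjacent anchors. By a fixed rule applied to these data, they select the same tuple of stopping plans, subject to two conditions. Mutual distances must exceed $2r$, and distances to the representatives must exceed $2r-\varepsilon/2$. Such a tuple exists because the erased contingency plans form one.

An adjacent pair consists of two anchors, of two members of one cluster, or of a cluster member and an anchor. In each case its distance stays above $2r-\varepsilon$.

(c) Let each cluster select mutually collision-free stopping plans, and let the anchors execute arbitrary stopping plans. Every collision involves an anchor, and there are at most $\sum_gN_g/\mu=QM/\mu$ anchors. If $R\ge2R_{\max}(M-1)$, every agent observes its whole adjacency component, so the selection can be made for these components without anchors. ∎

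**Remark 1 (Encoding).** In (a), each agent computes its own word. In (b), the words are assigned centrally. If each anchor instead displays its own signature and the other agents display nothing, no central encoder is needed, and the *average* word length is still $O(B_\varepsilon R_{\max}/R)$.

## V. Vehicle Study

### A. Setup

The vehicle and its parameters are those of [6, Sec. VI]:

$$\dot p=v\,e(\psi),\qquad\dot\psi=\kappa v,\qquad\dot v=a,\qquad e(\psi):=(\cos\psi,\sin\psi),$$

with $p=(p_x,p_y)$, $0\le v\le3$, $-2\le a\le1$, and $|\kappa|\le1/\rho$, where $\rho=\cot28^\circ\approx1.8807$. The body radius is $r=0.4$, the sampling time is $0.2$, and $N_c=9$. The generated set is a disc centered at $p$, with $R_{\max}=3.25$. For $v\le2.8$, its radius is

$$0.43+0.3v+v^2/4.\tag{4}$$

Three choices are made here.

- The model is sampled exactly with inputs held constant, whereas [6] uses a Runge–Kutta step. Each step is thus an arc of constant curvature and length $0.1(v(t)+v(t+1))$.
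- Separators are normal to the line of centers. At equal speeds they are perpendicular bisectors.
- The only position constraint is the wall $p_x\le0$.

Throughout this section, an $\varepsilon$-safe continuation is only required to satisfy $p_x\le\varepsilon$ in place of $p_x\le 0$. This strengthens the lower bounds.

*Full braking* means $a=\max\{-2,-5v\}$ with any admissible steering. Projection on the tangent at the midpoint shows that a path of length $\sigma\le\pi\rho$ has chord length at least

$$2\rho\sin\frac{\sigma}{2\rho}.\tag{5}$$

**Lemma 2 (Realization).** Consider finitely many admissible fleet motions with $v\le2.8$ that start with disjoint generated sets and end at rest. Suppose that, at every $t\le t_0$, each vehicle has a plan consisting of its next input, with $a\le1/2$, followed by full braking. Suppose these plans respect the wall and keep the body inside the restrictions stored for overlapping neighbors. Then all the motions are runs up to $t_0$, and they consist of optimal solutions for one common choice of costs and references.

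*Proof.* Full braking from $v\le2.8$ takes at most seven steps. It covers at most $v^2/4+0.01$, since a last step from speed $w<0.4$ has length $0.1w\le w^2/4+0.01$. Each plan therefore fits the horizon. From any of its states, with speed $v$, its remaining length is at most

$$0.2v+0.01+\frac{(v+0.1)^2}{4}+0.01<0.03+0.3v+\frac{v^2}{4}.$$

By (4), this gives (2). Together with the hypothesis, the case $k=0$ gives (1).

Let the nominal plan follow the prescribed motion. Take as nominal stage cost the distance to the finite set of all prescribed state-input pairs, set the other costs to zero, and fix any references. The Lyapunov constraint holds, and the objective attains its minimum of zero. ∎

### B. A Row That Must Swerve

Full braking from $v=2.8$ covers $1.96$ in seven steps. With heading $0$ and full left steering, the displacement is $(X,Y)$, where

$$X=\rho\sin\frac{1.96}{\rho}\approx1.6240,\qquad Y=\rho\Big(1-\cos\frac{1.96}{\rho}\Big)\approx0.9322.$$

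This maneuver is called the *left swerve*.

**Lemma 3 (Two outcomes).** Let a vehicle start at $(-X,y_0)$ with $\psi=0$ and $v=2.8$, obey the input and speed bounds, and satisfy $p_x\le0.1$ at all sampling instants. Then its first curvature $\kappa_0$ is nonzero, and after any $k\ge7$ steps

$$0\le p_x\le0.1,\qquad|p_y-y_0-Y\operatorname{sgn}\kappa_0|\le0.21.$$

*Proof.* At arclength $\sigma$ one has $|\psi|\le\sigma/\rho$. For $\sigma\le\pi\rho/2\approx2.954$, this gives

$$p_x\ge-X+\rho\sin(\sigma/\rho),\qquad|p_y-y_0|\le\rho(1-\cos(\sigma/\rho)).\tag{6}$$

Since $\rho\sin(2.19/\rho)>1.727>X+0.1$, no sample has $\sigma\in[2.19,2.95]$. A step has length at most $0.6$ and cannot skip this interval. Hence $\sigma<2.19$ always.

For $k\ge7$, also $\sigma\ge1.96$. Then (6) gives $p_x\ge0$ and $|p_y-y_0|<1.14$, while (5) gives

$$(p_y-y_0)^2\ge X^2+Y^2-(X+0.1)^2>0.73^2.$$

The first step has length at least $0.52$. If $\kappa_0\le0$, then $\psi\le\max\{0,\sigma-0.52\}/\rho$, so

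$$p_y-y_0\le\rho(1-\cos(1.67/\rho))<0.70.$$

Thus $\kappa_0\le0$ forces $p_y-y_0<-0.73$. Symmetrically, $\kappa_0\ge0$ forces $p_y-y_0>0.73$. Both $0.73$ and $1.14$ are within $0.21$ of $Y$. ∎

**Theorem 2 (Necessity of memory).** Let $h\ge0$ and $m\ge1$ be integers with $1.7m\ge R$. There are two runs of $n=2m+1$ vehicles, starting at rest with the same costs and references, and a time $t_0$ such that:

1. the middle vehicle makes the same observations in both runs at times $t_0-h,\dots,t_0$;
2. at $t_0$, it steers left in every $0.1$-safe continuation of the first run, and right in every $0.1$-safe continuation of the second.

*Proof.* In the first run, the vehicles start abreast with heading $0$ at ordinates $y_i^0=2Yi+Y/2$. They pass through four phases.

1. All accelerate with $a=1/2$ to speed $2.8$.
2. All move to $p_y=2Yi$. They turn right by an angle $\varphi$ in one step, drive straight for 100 steps, and turn back in one step. By continuity, some $\varphi\in(0,0.01)$ gives the required shift $Y/2$.
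3. Vehicles $2,\dots,n$ have speed $2.7$ at 28 consecutive instants and then return to $2.8$. Vehicle 1 thereby gains $0.56$, which is one step.
4. All cruise for more than $h+2$ steps. Each performs the left swerve upon reaching $p_x=-X$.

The initial abscissa is chosen so that vehicles $2,\dots,n$ reach $-X$ at a sampling instant $t_0$. Vehicle 1 reaches it at $t_0-1$.

*Separators.* Initially the generated sets are disjoint, since $2Y>0.86$. Up to $t_0$, pairs with $|i-j|\ge4$ are more than $7$ apart and never overlap. Pairs with $|i-j|\le3$ are less than $5.7$ apart and are always sensed. From the end of phase 1 until $t_0$, their radii add up to more than $5.8$, by (4). Their separators therefore date from phase 1 and are the lines $p_y=(y_i^0+y_j^0)/2$. These restrictions hold whenever

$$|p_y-y_i^0|<Y-r\approx0.532.\tag{7}$$

*Plans.* Each vehicle uses its next input followed by straight full braking, until that input brings it to $p_x=-X$. From then on it uses its remaining prescribed motion. The straight plans satisfy $|p_y-y_i^0|\le Y/2+0.02$ and $p_x\le-X-0.56+1.96<0$. The swerve runs from $y_i^0-Y/2$ to $y_i^0+Y/2$ and ends at $p_x=0$. Thus (7) holds.

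The second run is the mirror image of the first in the line $p_y=(n+1)Y$, with the indices reversed. Lemma 2 applies to the two motions together.

*Observations.* From phase 3 until $t_0$, vehicles $2,\dots,n-1$ have the same states in both runs. The first step of a swerve moves a vehicle sideways by less than $0.08$. The end vehicles are therefore farther than $2Ym-0.08>R$ from the middle one, which proves the first claim.

*Continuations.* Consider a $0.1$-safe continuation of the first run. Lemma 3 applies to vehicle 1 from $t_0-1$, with $\kappa_0>0$, and to the others from $t_0$. Suppose vehicle $i$ steers left and vehicle $i+1$ steers right. At $t_0+7$, both have $p_x\in[0,0.1]$ and ordinates within $0.21$ of $(2i+1)Y$. Their distance is then below $0.44$, whereas $0.7$ is required. By induction, all vehicles steer left. The second run is symmetric. ∎

The theorem does not restrict how the other vehicles are controlled. The reset of the middle vehicle alone therefore causes a failure in one of the two runs. A randomized controller fails with probability at least $1/2$ in one of them. For the range $R=6.5$ used in [6], nine vehicles suffice.

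### C. A Row That Must Drift

The next construction hides a real number instead of a sign. Let $s:=0.01$, the length of a stopping step from speed $0.1$, and set

$$\theta_*:=\frac{s}{2\rho}\approx0.00266,\qquad c_*:=2\rho\sin\theta_*.$$

Fix $n\ge3$, $0<\varepsilon\le(1000n)^{-2}$ and $0<\beta\le\sqrt\varepsilon$. Let $d:=0.8+\varepsilon$ and $A_i:=(-s,id)$, and note that $d\cos\beta>0.8$.

A *$\beta$-row* is a configuration of $n$ vehicles with speed $0.1$ such that, for some $\beta_1,\dots,\beta_n>0$ with $|\beta_i-\beta|\le\varepsilon$:

- each vehicle $1<i<n$ is at $A_i$ with heading $0$;
- each vehicle $i\in\{1,n\}$ is at $A_i+(s-c_*)e(\beta_i)$, with headings $\beta_1+\theta_*$ and $\beta_n-\theta_*$, respectively.

Only the two end vehicles reveal $\beta$.

**Lemma 4 (Reachability).** Some motion satisfying the hypotheses of Lemma 2 starts at rest and is in a $\beta$-row at $t_0$.

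*Proof.* The vehicles travel along rays toward the point $P=\lambda e(\beta)$. All limits refer to $\lambda\to\infty$ with $n,\varepsilon,\beta$ fixed, and $\lambda$ is finally taken large.

*Motion.* Let $\beta_i$ be the direction of $P-A_i$. Then $\beta_i\to\beta$, and consecutive rays enclose the angle

$$\omega_i=(d\cos\beta+o(1))/\lambda.$$

Vehicle $i$ starts at rest at $P-\Lambda e(\beta_i)$, where $\Lambda=0.9\lambda/(d\cos\beta)$. Consecutive starting points are $0.9+o(1)$ apart. Let $D_i$ be the distance from the start to the position prescribed in the $\beta$-row. Then $D_i\to\infty$ and $|D_{i+1}-D_i|<0.01$.

Put $t_0=\lfloor50D_1\rfloor$. Prescribe the headings $\beta_i+(-1)^{t_0-t}\chi_i$, where $\chi_1=\theta_*$, $\chi_n=-\theta_*$, and $\chi_i=-\beta_i$ otherwise. The chord of an arc has the mean of its two end headings as its direction. Every chord therefore lies on the ray, and its length is $q_i=\sin\chi_i/\chi_i$ times the arclength.

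Prescribe speed $0.1$ at $t=1$ and $t=t_0$, and a constant speed $v_i$ in between, determined by

$$q_i\big(0.03+0.2(t_0-2)v_i\big)=D_i.$$

Then $q_iv_i\to0.1$, and $q_i$ has a limit in $(0.9999,1)$. Thus $0.1<v_i<0.101$. Every step has length at least $s$, so its turn of $2|\chi_i|\le s/\rho$ is admissible. The vehicles form a $\beta$-row at $t_0$ and then stop in one further step along their rays.

*Separators.* The distance covered by time $t\le t_0$ is within $0.02$ of $tD_i/t_0$. This is immediate at $t=0,1,2,t_0-1,t_0$, and both expressions are affine on $[2,t_0-1]$. Consecutive vehicles thus differ by at most $0.05$ in their distance from $P$, and they stay less than $0.91$ apart.

Their radii add up to $0.86$ at $t=0$ and to at least $0.925$ for $1\le t\le t_0$. Their separator is therefore computed at $t=0$ and retained. It is the bisector of their two rays. Nonconsecutive vehicles stay more than $1.5$ apart and never overlap.

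*Plans.* Each plan consists of the next step followed by a stopping step along the ray. No plan passes $A_i+se(\beta_i)$, so the wall is respected. Each planned position has distance at least $\lambda-O(1)$ from $P$. Its distance from either neighboring bisector is therefore at least $\tfrac12d\cos\beta-o(1)>r$. ∎

**Lemma 5 (Forced drift).** In every $\varepsilon$-safe continuation from a $\beta$-row,

$$|p_{y,i}(t_0+1)-id-s\beta|\le4n\varepsilon,\qquad i=1,\dots,n.$$

*Proof.* Write the position at $t_0+1$ as $(z_i,\,id+\eta_i)$, so that $z_i\le\varepsilon$. Note that $\beta_i^2\le2\varepsilon$.

*Single steps.* A step from speed $0.1$ has length $\sigma\in[s,0.04]$. By (5), its chord length $c$ and chord direction $\alpha$ satisfy

$$c_*+0.99(\sigma-s)\le c\le0.04,\qquad|\alpha-\psi|\le\frac{\sigma}{2\rho}.\tag{8}$$

In particular, $|\alpha|\le0.015$ and $|\eta_i|\le10^{-3}$. For an interior vehicle,

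$$z_i=-s+\sigma\frac{\sin2\alpha}{2\alpha}\ge-\tfrac23s\alpha^2,\qquad\eta_i=c\sin\alpha.$$

For an end vehicle,

$$(s+z_i,\eta_i)=(s-c_*)e(\beta_i)+c\,e(\alpha),\tag{9}$$

and hence

$$z_i\ge c-c_*-0.02(\beta_i^2+\alpha^2).\tag{10}$$

In both cases, $z_i\ge-0.02(\beta_i^2+\alpha^2)$ and $0.99s|\alpha|\le|\eta_i|+s\beta_i$. Eliminating $\alpha$ gives

$$-500\eta_i^2-\varepsilon\le z_i\le\varepsilon.\tag{11}$$

*End vehicles.* Let $\Delta=\beta_1-\alpha$ for vehicle 1 and $\Delta=\alpha-\beta_n$ for vehicle $n$. If $\Delta>0$, then $|\alpha-\psi|=\theta_*+\Delta$. By (8), $\sigma-s\ge2\rho\Delta$ and $c-c_*\ge3\Delta$. With $\alpha^2\le2\beta_i^2+2\Delta^2$, inequality (10) yields

$$\varepsilon\ge3\Delta-0.06\beta_i^2-0.04\Delta^2\ge2\Delta-0.12\varepsilon.$$

Thus $\Delta\le\varepsilon$ in all cases. For vehicle $n$, both vectors in (9) then have direction at most $\beta+2\varepsilon$. Consequently,

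$$\begin{aligned}\eta_1&\ge s\sin\beta_1-0.04\varepsilon\ge s\beta-\varepsilon,\\ \eta_n&\le(s+\varepsilon)\tan(\beta+2\varepsilon)\le s\beta+\varepsilon.\end{aligned}\tag{12}$$

*Propagation.* Since $\sqrt{y^2+z^2}\le y+z^2$ for $y\ge1/2$, safety implies

$$0.8-\varepsilon\le d+\eta_{i+1}-\eta_i+(z_{i+1}-z_i)^2.$$

By (11), the last term is at most $8\varepsilon^2+5\cdot10^5(\eta_i^4+\eta_{i+1}^4)$. The functions $F_\pm(\eta):=\eta\pm5\cdot10^5\eta^4$ are strictly increasing on $[-10^{-3},10^{-3}]$, and

$$F_+(\eta_{i+1})\ge F_-(\eta_i)-3\varepsilon.\tag{13}$$

If $\xi$ and $\xi-4\varepsilon$ have modulus at most $\sqrt\varepsilon$, then

$$F_-(\xi)-F_+(\xi-4\varepsilon)\ge4\varepsilon-10^6\varepsilon^2\ge3\varepsilon.$$

For such $\xi$, (13) gives the two implications

$$\eta_i\ge\xi\ \Rightarrow\ \eta_{i+1}\ge\xi-4\varepsilon,\qquad\eta_{i+1}\le\xi-4\varepsilon\ \Rightarrow\ \eta_i\le\xi.$$

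All numbers within $4n\varepsilon$ of $s\beta$ have modulus at most $\sqrt\varepsilon$. Starting from (12), the first implication propagates the lower bound from vehicle 1, and the second propagates the upper bound from vehicle $n$. ∎

**Remark 2 (Contingency costs).** The zero contingency costs in Lemma 2 serve to make the solutions optimal. Feasibility also holds for any $\ell^c$ that vanishes at the equilibrium. In both constructions, every plan is either the shift of its predecessor or ends at a strictly larger $p_x$. The Lyapunov constraint is thus met if the initial bound is large and $V^c$ is a large multiple of $1-p_x$ on the finitely many terminal states.

### D. Results

**Theorem 3 (Memory versus range).** For the vehicle of Section V-A, there is an absolute constant $C'$ such that, for all $R\ge6.5$ and $0<\varepsilon\le0.1$,

$$\max\Big\{1,\ \tfrac12\log\tfrac1\varepsilon-\log(10^4R)\Big\}\le b_{\rm priv}(R,\varepsilon)\le18\log\tfrac1\varepsilon+77,$$

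$$\left\lceil\frac{\log(1/\varepsilon)}{20R}\right\rceil\le b_{\rm vis}(R,\varepsilon)\le\left\lceil\frac{C'\log(1/\varepsilon)}{R}\right\rceil.$$

For $\varepsilon=0$, no finite number of bits suffices at any finite range.

*Proof.* The upper bounds follow from Theorem 1 and (3), with $n_p=2$, $N_c=9$ and $R_{\max}=3.25$. Theorem 2 shows that $b\ge1$ in both models.

Let $n=2\lceil2R\rceil+1\le5R$ and $K=\lfloor1/(1000n\sqrt\varepsilon)\rfloor$. If $K\ge1$, apply Lemma 4 with

$$\beta=1000kn\varepsilon,\qquad k=1,\dots,K.$$

Initial periods of rest give the $K$ motions the same $t_0$, and Lemma 2 gives them the same costs and references. The middle vehicle sees neither end vehicle, so it observes the same states in all $K$ runs. The values $s\beta$ are $10n\varepsilon$ apart. By Lemma 5, its $K$ inputs at $t_0$ must be distinct.

With private words, this requires $2^b\ge K$. With visible words, it requires $2^{nb}\ge K$. For every $K\ge0$,

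$$\max\{K,1\}\ge\frac{K+1}{2}>\frac1{10^4R\sqrt\varepsilon},$$

which proves the private bound. In the visible case, $b\ge1$ and $\log(10^4R)\le5R$ give

$$10Rb\ge nb+\log(10^4R)\ge\tfrac12\log(1/\varepsilon).$$

Finally, a $0$-safe scheme is $\varepsilon$-safe for every $\varepsilon>0$, and it remains available at every larger range. Both lower bounds diverge as $\varepsilon\to0$. ∎

**Corollary 1 (Safety filters).** Consider a decentralized safety filter for this vehicle with range $R$ and $b$ bits of internal state per agent. Suppose it passes the inputs of every run unchanged and, from the initial states of runs, is $\varepsilon$-safe for all proposed inputs. Then $b\ge b_{\rm priv}(R,\varepsilon)$.

*Proof.* Take the internal states at $t_0$ as words, and propose a fixed input from then on. This is an $\varepsilon$-safe restart scheme. ∎

**Corollary 2 (Complete loss of memory).** Let $b=0$ and $\varepsilon=0.1$. For $M\ge3$ vehicles, the range $0.85(M-2)$ is insufficient and the range $6.5(M-1)$ is sufficient. For $R\ge6.5$, every scheme fails in at least $\lfloor M/(2R)\rfloor$ disjoint groups of vehicles on some run. This matches the order $M/R$ in Theorem 1(c).

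*Proof.* For the first claim, use Theorem 1(c) and Theorem 2 with $m=\lfloor(M-1)/2\rfloor$, parking any spare vehicle far away. For the second, place distant copies of the row with $m=\lceil R/1.7\rceil$ along the wall. Each has at most $2R$ vehicles. The first input of each middle vehicle is independent of which run is used in each copy. In every copy, choose a run for which that input is wrong. ∎

## VI. Conclusion and Discussion

For car-like agents near a wall, the separators of state-only contingency MPC hold information that no fixed sensing range recovers. Enlarging the range leaves the logarithmic growth of private memory intact, while it reduces visible memory proportionally, down to one bit per agent. These results are consistent with the guarantees of [6], which keep the separators. They also leave room for memoryless designs in the manner of [4], but any such design for this vehicle must exclude motions that [6] permits.

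The lower bounds are worst-case statements about specially constructed runs. Theorem 2 operates at the physical scale of the vehicles. The logarithmic bounds use piecewise constant steering and exceed one bit only for tolerances below $10^{-10}$ m, so their role is to fix the growth rate and to exclude exact finite-memory restarts. The restart schemes are not claimed to be computationally efficient. It remains open whether the lower bounds persist without a wall, whether the term $\log R$ in the private bound can be removed, and whether the worst-case visible bound is attainable without a central encoder.

## References

[1] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, vol. 17, no. 7, 1998.

[2] J. van den Berg, S. J. Guy, M. Lin, and D. Manocha, "Reciprocal n-body collision avoidance," in *Robotics Research*, Springer, 2011.

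[3] K. E. Bekris, D. K. Grady, M. Moll, and L. E. Kavraki, "Safe distributed motion coordination for second-order systems with different planning cycles," *Int. J. Robotics Research*, 2012.

[4] G. Schildbach, "Contingency model-based control (CMC) for communicationless cooperative collision avoidance in robot swarms," *Automatica*, vol. 194, 113265, 2026.

[5] M. Studt and G. Schildbach, "Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance," arXiv:2605.10738, 2026.

[6] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

[7] M. Studt and G. Schildbach, "Predictive safety filtering for communication-free learning-based nonlinear multi-agent systems," arXiv:2612.07311, 2026.

[8] J. K. Johnson, "A novel relationship between dynamics and complexity in multi-agent collision avoidance," in *Robotics: Science and Systems*, 2016.

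[9] F. Cano, T. A. Henzinger, and K. Kueffner, "Shielding for higher-order safety," arXiv:2608.03662, 2026.

[10] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[11] P. Flocchini, N. Santoro, G. Viglietta, and M. Yamashita, "Rendezvous with constant memory," *Theoretical Computer Science*, vol. 621, 2016.

[12] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, vol. 21, no. 1, 1992.

[13] A. Balliu, S. Brandt, F. Kuhn, K. Nowicki, D. Olivetti, E. Rotenberg, and J. Suomela, "Local advice and local decompression," arXiv:2405.04519, 2024.

[14] L. Feuilloley, P. Fraigniaud, J. Hirvonen, A. Paz, and M. Perry, "Redundancy in distributed proofs," *Distributed Computing*, vol. 34, 2021.
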